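\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\hf}{\hat{\mathbf{f}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\re}{\operatorname{Re}}

\title{Wirtinger Flow without smoothing: A short convergence proof for ptychography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Xu et al.\ for Wirtinger Flow (WF) on the amplitude loss with a fixed step size. The theorem says that, for any measurements and any initialization, the generalized gradients tend to zero at an explicit best-iterate rate. We obtain it, with the same constant, by adding up one inequality between complex numbers, first over the measurements and then over the iterations. The proof takes no derivatives, introduces no smoothed or surrogate cost, and needs no separate treatment of the points where the loss is not differentiable.
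\end{abstract}

\section{Introduction}

X-ray ptychography makes it possible to inspect specimens such as integrated circuits at very high resolution without an imaging lens \cite{thibault,holler}. The detector records only intensities, so the image must be computed by phase retrieval. Well-known methods for this task include the Gerchberg--Saxton and Error Reduction algorithms \cite{gs,fienup}, the Ptychographic Iterative Engine \cite{pie}, Wirtinger Flow (WF) \cite{wf}, and majorization-minimization \cite{prime,magpie}. See \cite{melnykER,schroeder} for relations between projection and gradient methods.

Recovery guarantees for WF typically assume random measurements, which a ptychographic scan does not provide. Xu et al.\ \cite[Theorem A.1]{xu} proved a result of a different kind, valid for every measurement matrix: with a step size computed from the matrix alone, WF drives the generalized gradient of the amplitude loss to zero at an explicit rate. The obstacle is that this loss is not smooth and its generalized gradient is discontinuous. Their proof therefore smooths the loss, bounds the Wirtinger Hessian of the result, and passes to a limit. Later work builds on the same calculation \cite[Lemma 2.1 and Theorem 2.2]{melnykSAF}.

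In this paper we prove the theorem directly. The statement is in Appendix~\ref{sec:theory}. The whole proof, in Appendix~\ref{sec:proofs}, consists of three displayed formulas and relies only on the definitions in Eqs.~\eqref{eq:cost}--\eqref{eq:iter}.

We note that its starting point, bounding a modulus from below by a real part, is old. It underlies the monotonicity of Error Reduction \cite{gs,fienup} and de Leeuw's majorization method for multidimensional scaling \cite{deleeuw77,deleeuw88}. Qiu, Babu and Palomar \cite{prime} used it, before \cite{xu}, to derive this very iteration and step size, and theirs is the closest earlier argument. Our contribution is a shorter route from that bound to the full theorem. Section~\ref{sec:alg} identifies the steps that are removed.

\section{Phase retrieval}

\subsection{Generic Phase Retrieval}
An unknown object $\bff_*\in\mathbb{C}^N$ is observed through the amplitudes
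\begin{equation}\label{eq:model}
\bb=\left(|\bA\bff_*|^2+\mathbf{n}\right)^{1/2}\in\mathbb{R}^M,
\end{equation}
where $\bA\in\mathbb{C}^{M\times N}$ is a known nonzero matrix and $\mathbf{n}$ is noise. Moduli, squares and square roots act entrywise. The only feature of this model that we use is that the entries of $\bb$ are nonnegative.

\subsection{Ptychographic Phase Retrieval}
In ptychography, $\bA$ has one block of rows for each probe $\mathbf{p}_k\in\mathbb{C}^N$, $k=1,\ldots,K$. The block multiplies the object by the probe, restricts the product to the probe's support, and applies a Fourier matrix $\mathbf{F}$. If $\mathbf{F}^H\mathbf{F}=\alpha\mathbf{I}$, then $\bA^H\bA$ is diagonal with diagonal $\alpha\sum_k|\mathbf{p}_k|^2$, so the step size below can be read off from the probes \cite{xu}. Our argument does not depend on this structure.

\section{Reconstruction Algorithm: Wirtinger Flow}\label{sec:alg}

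\subsection{Formulation as an Optimization Problem}
The object is estimated by minimizing the amplitude loss
\begin{equation}\label{eq:cost}
\cL(\bff)=\big\|\,|\bA\bff|-\bb\,\big\|_2^2 .
\end{equation}
Put $\sgn(z)=z/|z|$ for $z\neq0$ and $\sgn(0)=0$, and let $\odot$ denote the entrywise product. As in \cite{xu}, the generalized gradient is defined by the formula
\begin{equation}\label{eq:grad}
\nabla\cL(\bff):=\bA^H\big(\bA\bff-\bb\odot\sgn(\bA\bff)\big),
\end{equation}
and WF is the iteration
\begin{equation}\label{eq:iter}
\hf_{\tau+1}=\hf_\tau-\bar\mu\,\nabla\cL(\hf_\tau),
\qquad
\bar\mu:=\frac{1}{\lambda_{\max}(\bA^H\bA)} .
\end{equation}

\subsection{A Review of Earlier Analyses}

\paragraph{Smoothing.}
The proof in \cite{xu} replaces $|z|$ by $(|z|^2+\epsilon)^{1/2}$, computes the blocks of the Wirtinger Hessian, bounds the associated quadratic form uniformly in $\epsilon$, applies Taylor's formula, and lets $\epsilon\to0$. The last step needs care, because the smoothed iterates themselves depend on $\epsilon$ and the limiting update is discontinuous.

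\paragraph{Majorization.}
In \cite[Sections III-B and III-C]{prime} the loss is majorized by a least-squares cost with frozen phases. A matrix lemma then majorizes that cost by an isotropic quadratic, whose minimizer turns out to be the update \eqref{eq:iter}. This shows that the loss does not increase. For stationarity the authors refer to a general theorem on majorization. Their formulas divide by the entries of $|\bA\bff|$, and their analysis states no rate. Zhang, Li and Di \cite[Propositions 3.1--3.3]{magpie} obtain a rate of the same form as in \cite{xu} by matching the value and gradient of the frozen-phase cost to those of the loss. They treat a different iteration, which minimizes that cost exactly and assigns phases of modulus one to zero entries.

\paragraph{Nonsmooth analysis.}
Upper-$\mathcal{C}^2$ functions are characterized by a local descent inequality \cite[Proposition 3.2]{aragon}, and our Eq.~\eqref{eq:scalar} is an explicit inequality of this type. To deduce the theorem from that theory, one has to place $\cL$ in the class, identify \eqref{eq:grad} with a Clarke subgradient up to normalization, and find the global constant.

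\subsection{From Majorization to a Scalar Inequality}
We estimate the \emph{change} in a single term $(|z|-b)^2$ of the loss when $z$ moves to $z+v$. The constant $b^2$ cancels in this difference, and the only properties of the phase that matter are
\begin{equation}\label{eq:sgn}
|\sgn(z)|\le1
\qquad\text{and}\qquad
\overline{\sgn(z)}\,z=|z| .
\end{equation}
Both hold at $z=0$ too, so there is no exceptional case. When the estimates are added over the measurements, formula \eqref{eq:grad} appears in the linear term. The two surrogates, the matrix lemma and the minimization are then unnecessary, and the amount by which the loss decreases comes out of the same line.

\section{Worked Examples}

\subsection{Zero Entries}
Let $M=N=1$, $\bA=1$ and $\bb=1$. Freezing the phase at $\bff=0$ gives the cost $|x-\sgn(0)|^2=|x|^2$, which is \emph{smaller} than $\cL(x)=(|x|-1)^2$ for $|x|<1/2$. The usual frozen-phase cost thus fails to majorize the loss under the convention of \cite{xu}. One must either change $\sgn(0)$, which changes the algorithm, or add a correction for the zero entries. At the same point, Eq.~\eqref{eq:scalar} reads $|v|^2-2|v|\le|v|^2$ and needs no adjustment.

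\subsection{The Constant}
With the same data and $\hf_0=2$, we have $\bar\mu=1$, $\nabla\cL(\hf_0)=1$, $\cL(\hf_0)=1$ and $\min\cL=0$. The bound in Theorem~\ref{thm:main} is then an equality for $T=0$, so no smaller constant is valid for all $T$.

\subsection{The Gradient at the Limit}
The theorem concerns the gradients along the iterates. It is described informally in \cite[Section 3.2]{xu} as convergence to a zero of the generalized gradient, but that stronger statement is false in general. Take
\[
\bA=\begin{bmatrix}1&0\\0&1\\1&1\end{bmatrix},\qquad
\bb=\begin{bmatrix}3\\1\\1\end{bmatrix},\qquad
\hf_0=\begin{bmatrix}1\\1\end{bmatrix},
\]
so that $\bar\mu=1/3$. For $\bff=(2-t,t)^T$ with $0<t\le1$, all entries of $\bA\bff$ are positive and $\nabla\cL(\bff)=(-t,t)^T$. One step therefore replaces $t$ by $2t/3$, and the gradients tend to zero. However, the iterates converge to $(2,0)^T$, where \eqref{eq:grad} equals $(0,1)^T$.

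\section{Discussion and Conclusions}
We have derived the theorem of Xu et al.\ from one scalar inequality. Each hypothesis enters once: nonnegativity of the data in Eq.~\eqref{eq:scalar}, and the size of the step in Eq.~\eqref{eq:descent}. Relative to the smoothing proof, all of the calculus disappears. Relative to majorization, we use the same elementary facts but dispense with the constructions built on them.

The same lines give slightly more. By \eqref{eq:sgn}, $\sgn(0)$ may be any number in the closed unit disc. Any step $0<\mu<2\bar\mu$ may also be used, in which case the factor $\bar\mu$ in the final bounds becomes $\mu(2-\mu/\bar\mu)$. This range cannot be enlarged, since for $\bA=1$, $\bb=0$ and $\mu=2$ the update is $\bff\mapsto-\bff$. Like the original theorem, ours concerns WF without momentum and makes no claim about the accelerated iteration of \cite{xu}.

\appendix
\section*{APPENDIX}

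\section{Theory for convergence to stationary points}\label{sec:theory}
The following is Theorem A.1 of \cite{xu}. It covers every data vector of the form \eqref{eq:model}, whatever the noise.

\begin{theorem}\label{thm:main}
Let $\bA\in\mathbb{C}^{M\times N}$ be nonzero, let $\bb\in\mathbb{R}^M$ have nonnegative entries, and let $\hf$ be a global minimizer of the loss \eqref{eq:cost}. For any $\hf_0\in\mathbb{C}^N$ and any integer $T\ge0$, the iterates defined by \eqref{eq:grad} and \eqref{eq:iter} satisfy
\[
\lim_{\tau\to\infty}\big\|\nabla\cL(\hf_\tau)\big\|_2=0
\qquad\text{and}\qquad
\min_{0\le\tau\le T}\big\|\nabla\cL(\hf_\tau)\big\|_2^2
\le\frac{\cL(\hf_0)-\cL(\hf)}{\bar\mu\,(T+1)} .
\]
\end{theorem}

\section{Proofs}\label{sec:proofs}
Let $z,v\in\mathbb{C}$, $b\ge0$ and $s=\sgn(z)$. Since $|z+v|\ge\re\big(\bar s(z+v)\big)=|z|+\re(\bar s v)$,
\begin{equation}\label{eq:scalar}
\begin{aligned}
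(|z+v|-b)^2-(|z|-b)^2
&=|v|^2+2\re(\bar z v)-2b\,(|z+v|-|z|)\\
&\le|v|^2+2\re\big(\overline{(z-bs)}\,v\big).
\end{aligned}
\end{equation}
Write $\bg_\tau=\nabla\cL(\hf_\tau)$. Take $z$, $v$ and $b$ to be the $m$th entries of $\bA\hf_\tau$, $-\bar\mu\bA\bg_\tau$ and $\bb$, so that $z+v$ is the $m$th entry of $\bA\hf_{\tau+1}$. Adding \eqref{eq:scalar} over $m$, and then using \eqref{eq:grad} and $\bar\mu\|\bA\bg_\tau\|_2^2\le\|\bg_\tau\|_2^2$, gives
\begin{equation}\label{eq:descent}
\begin{aligned}
\cL(\hf_{\tau+1})-\cL(\hf_\tau)
&\le\bar\mu^2\|\bA\bg_\tau\|_2^2
-2\bar\mu\re\Big(\big(\bA\hf_\tau-\bb\odot\sgn(\bA\hf_\tau)\big)^H\bA\bg_\tau\Big)\\
&=\bar\mu^2\|\bA\bg_\tau\|_2^2-2\bar\mu\|\bg_\tau\|_2^2
\;\le\;-\bar\mu\|\bg_\tau\|_2^2 .
\end{aligned}
\end{equation}
Adding \eqref{eq:descent} over $\tau=0,\ldots,T$ gives
\begin{equation}\label{eq:sum}
\bar\mu\sum_{\tau=0}^{T}\|\bg_\tau\|_2^2
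\le\cL(\hf_0)-\cL(\hf_{T+1})
\le\cL(\hf_0)-\cL(\hf).
\end{equation}
The right side does not depend on $T$, so the series converges and $\|\bg_\tau\|_2\to0$. The smallest of the $T+1$ terms is at most their average, which is the stated rate. \hfill$\square$

\end{document}
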